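# The smallest probability of being a weak maximum among random vectors with general iid coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $n$ independent vectors in $\mathbb R^k$ have iid coordinates with distribution function $F$, and let $q_{k,n}^{(F)}$ be the probability that no vector strictly dominates the first one. Ties between coordinates can raise or lower this probability. We determine asymptotically how far they can lower it. If $k\ge2$ and $F$ are fixed, the upper limit as $n\to\infty$ of the ratio between $q^{(F)}_{k,n}$ and its value for continuous coordinates is at least $\zeta\big(\frac{k}{k-1}\big)^{1-k}$, which is $6/\pi^2$ in the plane. For a suitable $F$ the ratio converges to this constant. If $F$ may depend on $k$ and $n$, and both tend to infinity, the smallest expected number of undominated vectors is asymptotic to $C(c)\log k$ when $k/\log n\to c<\infty$, and to $\psi(k/\log^2n)\log n$ when $k/\log n\to\infty$. The functions $C$ and $\psi$ are explicit.

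## 1 Introduction

Take $n$ independent random vectors of size $k$ whose coordinates are iid with distribution function $F$. A vector is a *weak maximum* if no other vector is at least as large in every coordinate and larger in some coordinate. Let $q^{(F)}_{k,n}$ be the probability that the first vector is a weak maximum. All continuous $F$ give the same value, denoted by $q^{(U)}_{k,n}$. Atoms have two opposite effects. A tie in some of the coordinates can make two vectors comparable, which removes a maximum. A tie in all coordinates can duplicate a maximum. This paper asks which $F$ makes $q^{(F)}_{k,n}$ smallest. In other words, how decisive can Pareto dominance be made by grading all criteria on a common scale?

For continuous $F$ and fixed $k$, Barndorff-Nielsen and Sobel [1] proved that
$$
nq^{(U)}_{k,n}\sim\frac{\log^{k-1}n}{(k-1)!},\qquad n\to\infty. \tag{1}
$$
Hwang [2] gave approximations that are uniform in $k$. Limit laws for the number of dominated points in growing dimension, again for continuous coordinates, were obtained recently in [3, 4]. Ties for the maximum in dimension one are a classical subject [5]. In the database literature, Godfrey [6] discussed the effect of repeated values on the number of maxima. Hwang, Tsai and Chen [7, Section 5] showed that its mean is linear in $n$ on a fixed finite grid.

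The closest work is that of Jacobovic and Zuk [8], whose model and terminology we use. They mainly study *strong* maxima, for which duplicates are not allowed. For a fixed nondegenerate $F$, they show that the probability of being a strong maximum passes from $0$ to $1$ when $k$ crosses a constant multiple of $\log n$. They also prove that ties never increase this probability. For weak maxima they derive a formula in the Bernoulli case, and they observe that $q^{(F)}_{k,n}$ and $q^{(U)}_{k,n}$ are not ordered in general. We know of no earlier work on minimizing $q^{(F)}_{k,n}$ over $F$. Theorem 1 below replaces the missing ordering by a sharp asymptotic inequality. Theorem 2 shows that a scale chosen with knowledge of $k$ and $n$ has different transitions, one of them at $k$ of order $\log^2n$.

Section 2 describes the model and states the two theorems. Section 3 presents the distributions that attain the bounds. The theorems are proved in Sections 4 and 5.

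## 2 Model description and the main results

For positive sequences, $f\gtrsim g$ means that $\liminf f/g>0$, and $f\gg g$ means that $f/g\to\infty$. We put $0^0=1$, and throughout $L\equiv\log n$.

### 2.1 Weak maximum

For $x,y\in\mathbb R^k$, write $x\preceq y$ if $x_j\le y_j$ for all $j$. Write $x\prec y$ if in addition $x\ne y$.

**Definition 1.** Among $x_1,\dots,x_n\in\mathbb R^k$, the vector $x_i$ is a *weak maximum* if there is no $l$ with $x_i\prec x_l$. It is a *strong maximum* if there is no $l\ne i$ with $x_i\preceq x_l$.

### 2.2 Problem description

Let $X$ and $X_{ij}$, $i,j\geq1$, be iid real random variables with distribution function $F$, and let $X_i^k\equiv(X_{i1},\dots,X_{ik})$. The expected number of weak maxima among $X^k_1,\dots,X_n^k$, counted with multiplicity, is $nq^{(F)}_{k,n}$. Define
$$
S(x)\equiv P(X\ge x),\qquad u(x)\equiv\frac{P(X=x)}{S(x)},\qquad Z\equiv\prod_{j=1}^kS(X_{1j}),\qquad V\equiv\prod_{j=1}^ku(X_{1j}).
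$$
Thus $u$ is the discrete hazard rate. Given $X_1^k$, another vector strictly dominates it with probability $Z(1-V)$. Hence
$$
q^{(F)}_{k,n}=E\big[(1-Z(1-V))^{n-1}\big]. \tag{2}
$$
There are two versions of the minimization problem.

1. One distribution has to serve all sample sizes. Then we minimize $\limsup_n q^{(F)}_{k,n}/q^{(U)}_{k,n}$.
2. The distribution is chosen after $k$ and $n$. Then we seek $w_{k,n}\equiv\inf_F nq^{(F)}_{k,n}$.

### 2.3 Main results

For $k\ge2$ and $m\ge1$, with $\zeta$ the Riemann zeta function, let
$$
\kappa_k\equiv\zeta\Big(\frac k{k-1}\Big)^{1-k},\qquad a_m\equiv\frac{m^{-1/(k-1)}}{\zeta\big(\frac k{k-1}\big)} .
$$
Associate with $F$ the following measures on $[0,\infty)$:
$$
\mu_m(\cdot)\equiv E\Big[\frac{u(X)^{m-1}}{S(X)}\,;\,-\log S(X)\in\cdot\,\Big],\qquad m\ge1 .
$$
An atom $x$ of $F$ contributes to $\mu_m$ the mass $u(x)^m$ at the point $-\log S(x)$.

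**Theorem 1.** *Fix $k\ge2$.*

**(a)** *Every distribution function $F$ satisfies*
$$
\limsup_{n\to\infty}\frac{q^{(F)}_{k,n}}{q^{(U)}_{k,n}}\ge\kappa_k .
$$

**(b)** *For every $\rho\in[\kappa_k,\infty)$ there is a distribution $F$ on the nonnegative integers such that $q^{(F)}_{k,n}/q^{(U)}_{k,n}\to\rho$.*

**(c)** *If equality holds in (a), then $\mu_m([0,t])/t\to a_m$ as $t\to\infty$, for every $m\geq 1$. In particular, no $F$ gives equality in two different dimensions.*

For the second problem, let $d_j(r)\equiv(1+r)^j-r^j$. For $c,y>0$ define
$$
C(c)\equiv\max_{j\ge1}\frac{j}{d_j(e^{1/c}-1)},\qquad C(0)\equiv1,\qquad \psi(y)\equiv\max_{0<x\le1}x\log(e/x)\,e^{-x/y}.
$$

**Theorem 2.** *Let $k=k_n\to\infty$ as $n\to\infty$.*

**(a)** *If $k/\log n\to c\in[0,\infty)$, then $w_{k,n}\sim C(c)\log k$.*

**(b)** *If $k/\log n\to\infty$, then $w_{k,n}\sim\psi(k/\log^2n)\log n$.*

*These asymptotics are attained by truncated geometric distributions when $c=0$, and by Bernoulli distributions in all other cases.*

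### 2.4 The factors $\kappa_k$, $C$ and $\psi$

We have $\kappa_2=6/\pi^2\approx0.608$, $\kappa_3\approx0.147$ and $\kappa_4\approx0.021$. The definitions give
$$
a_m^{k-1}=\frac{\kappa_k}m,\qquad\sum_{m\ge1}a_m^k=\kappa_k. \tag{3}
$$

The polynomials $d_j$ are nondecreasing in $r\geq0$, with $d_0=0$ and $d_1=1$. They satisfy
$$
d_{j+1}(r)=(1+r)d_j(r)+r^j\quad(j\ge0),\qquad(1+r)^{j-1}\le d_j(r)\le(1+r)^j\quad(j\ge1). \tag{4}
$$
Consequently $\max_j j/d_j(r)$ is attained and is continuous in $r>0$. Since $d_2(r)=1+2r$, (4) shows that this maximum equals $1$ exactly when $r\ge\frac12$. Therefore
$$
C(c)=1\iff c\le\frac1{\log(3/2)}\approx2.466 .
$$
This is the first transition of $w_{k,n}$.

The maximum defining $\psi$ may be taken over all $x>0$. Substituting $x=zy$ gives
$$\frac{\psi(y)}y=\max_{z>0}ze^{-z}\log\frac{e}{zy}.$$
So $\psi(y)$ is nondecreasing and $\psi(y)/y$ is nonincreasing. It follows that $y'_n\sim y_n$ implies $\psi(y'_n)\sim\psi(y_n)$. Also $\psi\le1$, and
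$$
\psi(y)\sim\frac ye\log\frac1y\quad(y\to0),\qquad\psi(y)\to1\quad(y\to\infty). \tag{5}
$$
Thus $w_{k,n}/\log n$ passes from $0$ to $1$ when $k$ is of order $\log^2n$. This is the second transition.

## 3 The effect of the distribution $F$

### 3.1 Varying hazard rates

A geometric distribution has a constant hazard rate, so $\mu_m=u^{m-1}\mu_1$. By Theorem 1(c), it is never optimal. For instance, when $k=2$ the ratios $\mu_m([0,t])/\mu_1([0,t])$ must tend to $1/m$. This says that the hazard rates, weighted by $\mu_1$, must become uniformly distributed on $(0,1)$. The next proposition, proved in Section 4, realizes mixtures of hazard rates.

**Proposition 1.** *Fix $k\ge2$. Let $H$ be a positive random variable, put $A_m\equiv E[(1-e^{-H})^m/H]$, and assume that $\sum_mA_m^k<\infty$. Then there is a distribution $F$ on the nonnegative integers such that*
$$
\frac{q^{(F)}_{k,n}}{q^{(U)}_{k,n}}\longrightarrow\sum_{m\ge1}A_m^k .
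$$

### 3.2 Bernoulli distribution

Let the coordinates be Bernoulli$(p)$, and put
$$\bar p\equiv1-p,\qquad r\equiv\bar p/p,\qquad\lambda\equiv np^k.$$
Fix a binary vector with $j$ zeros. A sample vector equals it with probability $\alpha_j/n$ and strictly dominates it with probability $\beta_j/n$, where
$$
\alpha_j\equiv np^{k-j}\bar p^{\,j}=\lambda r^j,\qquad\beta_j\equiv np^{k-j}(1-\bar p^{\,j})=\lambda d_j(r). \tag{6}
$$
Summing over all binary vectors gives the formula of [8] for this case. With $\lambda'\equiv\lambda(1-1/n)$, it yields
$$
nq^{(F)}_{k,n}=\sum_{j=0}^k\binom kj\alpha_j\Big(1-\frac{\beta_j}n\Big)^{n-1}\le\lambda\Big[1+\sum_{j=1}^k\binom kjr^je^{-\lambda'd_j(r)}\Big]. \tag{7}
$$

**Remark 1.** If $(1,\dots,1)$ occurs in the sample, its copies are the only weak maxima. Hence $nq^{(F)}_{k,n}\le\lambda+ne^{-\lambda}$, and $\lambda=\log n$ gives $w_{k,n}\le1+\log n$ for all $k$ and $n$. Theorem 2 concerns expectations, and it reflects a balance between these copies and the rare samples that miss the top vector.

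### 3.3 Truncated geometric distribution

**Proposition 2.** *Let $\theta\in[2,4]$, and let $X$ take values in $\{0,\dots,\ell\}$ with $S(i)=\theta^{-i}$ there. Put $\lambda\equiv n\theta^{-k\ell}$ and $\lambda'\equiv\lambda(1-1/n)$. If $4ke^{-\lambda'}<1$, then*
$$
nq^{(F)}_{k,n}\le\frac{\lambda}{1-4ke^{-\lambda'}}.
$$

**Proof.** At most $k^d$ vectors $x$ have $\sum_j(\ell-x_j)=d$. For each of them $Z=\lambda\theta^d/n$, and this bounds its probability. If $d\ge1$, some coordinate has hazard rate $1-1/\theta$, so $nZ(1-V)\ge\lambda\theta^{d-1}\ge\lambda d$. By (2), $nq^{(F)}_{k,n}\le\lambda\sum_{d\ge0}(4ke^{-\lambda'})^d$. ∎

Every real number that is at least $2$ has the form $\theta^\ell$ with $\theta\in[2,4]$. So any $\lambda$ with $(n/\lambda)^{1/k}\ge2$ can be used. Taking $\lambda=\log(16k)$ shows that $w_{k,n}$ is bounded in $n$ for each fixed $k$.

**Remark 2.** The upper limit in Theorem 1(a) cannot be replaced by a lower limit. Let $G$ be a nonnegative integer variable with $P(G\ge i)=2^{-i}$, and let $N_j=(5k)^j$. Obtain $X$ by rounding $G$ down to the set $\{0\}\cup\bigcup_j\{N_j,\dots,2N_j\}$. Take $n=\lceil2^{2kN_j}\log(16k)\rceil$. With probability $1-o(1/n)$ as $j\to\infty$, both of the following hold:

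- No entry of the sample reaches $N_{j+1}$.
- For each coordinate, some vector is at least $N_j$ in that coordinate and equals $2N_j$ in all the others.

On this event every vector with an entry below $N_j$ is strictly dominated. The weak maxima are then the same as for the coordinates $\min(G,2N_j)$. By Proposition 2, $nq^{(F)}_{k,n}$ is bounded along these values of $n$.

## 4 Proof of Theorem 1

For $s\in(0,1)$ let $\pi_m\equiv\pi_m(s)\equiv\prod_{i=1}^{m-1}(1-s/i)$. Then $0<\pi_m\le1$, $\pi_m\to1$ as $s\to0$, and
$$
\sum_{m\ge1}\pi_mz^{m-1}=(1-z)^{s-1},\qquad0\le z\le1, \tag{8}
$$
where both sides are infinite at $z=1$. Put
$$
x_m\equiv x_m(s)\equiv sE\big[S(X)^{s-1}u(X)^{m-1}\big]=s\int e^{-st}\mu_m(dt).
$$
The following lemma turns the problem into the minimization of a convex function under one linear constraint.

**Lemma 1.** *For every $F$ and every $s\in(0,1)$,*
$$
s^k\sum_{n\ge1}\pi_nq^{(F)}_{k,n}=\sum_{m\ge1}\pi_mx_m^k\qquad\text{and}\qquad\sum_{m\ge1}\pi_m\frac{x_m}m=1 .
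$$
*For continuous $F$, both sides of the first identity equal $1$.*

**Proof.** All terms are nonnegative, so sums and expectations may be interchanged. By (2) and two applications of (8),
$$
\sum_n\pi_nq^{(F)}_{k,n}=E\big[Z^{s-1}(1-V)^{s-1}\big]=\sum_m\pi_mE\big[Z^{s-1}V^{m-1}\big]=\sum_m\pi_m\Big(\frac{x_m}s\Big)^k .
$$
Let $\xi$ be uniform on $(0,1)$ and independent of $X$. The variable $S(X)(1-\xi u(X))$ spreads each atom uniformly over the corresponding jump of $S$. It is therefore uniform on $(0,1)$; this is the usual randomized probability integral transform. Hence
$$
1=sE\big[S(X)^{s-1}(1-\xi u(X))^{s-1}\big]=\sum_m\pi_mx_mE\xi^{m-1}=\sum_m\pi_m\frac{x_m}m .
$$
If $F$ is continuous, then $x_m=0$ for $m\ge2$, and so $x_1=1$. ∎

### Proof of Theorem 1(a) and (c)

By strict convexity,
$$
\Delta_m\equiv x_m^k-ka_m^{k-1}x_m+(k-1)a_m^k\ge0,
$$
and $\Delta_m\to0$ implies $x_m\to a_m$. Lemma 1, (3) and $\pi_m\le1$ give
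$$
s^k\sum_n\pi_nq^{(F)}_{k,n}=\sum_m\pi_m\Delta_m+k\kappa_k-(k-1)\sum_m\pi_ma_m^k\ge\kappa_k+\sum_m\pi_m\Delta_m. \tag{9}
$$
Let $\rho$ be the upper limit in (a). We may assume that it is finite. Given $\epsilon>0$, there is an $N$ such that $q^{(F)}_{k,n}\le(\rho+\epsilon)q^{(U)}_{k,n}$ for $n>N$. By the continuous case of Lemma 1, the left side of (9) is at most $Ns^k+\rho+\epsilon$. Therefore
$$
\kappa_k+\limsup_{s\to0}\sum_m\pi_m\Delta_m\le\rho ,
$$
which proves (a).

If $\rho=\kappa_k$, then $x_m(s)\to a_m$ as $s\to0$, for each $m$. Karamata's Tauberian theorem [9, Section XIII.5] states that, for a measure $\mu$ on $[0,\infty)$, the convergence $s\int e^{-st}\mu(dt)\to a$ as $s\to0$ implies $\mu([0,t])/t\to a$ as $t\to\infty$. This gives the first assertion of (c). The second follows because $a_2/a_1=2^{-1/(k-1)}$ determines $k$. ∎

### Proof of Proposition 1

We choose $F$ at random and show that almost every choice works. The randomness removes the periodic oscillations that are familiar from geometric samples. Random hazard rates have a similar effect in Gnedin's Bernoulli sieve [10].

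**Step 1: the construction.** Choose $M_0$ with $P(H\le M_0)\ge\frac12$. For integers $b\ge0$, let
$$M_b\equiv M_0+\log\log(b+e),\qquad I_b\equiv[b^2,(b+1)^2).$$
Let $H_b$ have the law of $H$ conditioned on $H\le M_b$, and let $\xi_b$ be uniform on $(0,1)$. All these variables are independent. Put $\mathcal T_b\equiv I_b\cap H_b(\xi_b+\mathbb Z)$. List the points of $\bigcup_b(\mathcal T_b\cup\{b^2\})$ as $0=t_0<t_1<\cdots$, and define $F$ by $S(i)=e^{-t_i}$. Then
$$
u(i)=1-e^{-(t_{i+1}-t_i)},\qquad\mu_m=\sum_iu(i)^m\delta_{t_i}.
$$
If $t_i\in I_b$, then $t_{i+1}-t_i\le H_b$. Equality holds except possibly at the first and last such points.

Expanding $((1-Z)+ZV)^{n-1}$ in (2) gives
$$
nq^{(F)}_{k,n}=\sum_{m=1}^n\int g_m\,d\mu_m^{*k},\qquad g_m(t)\equiv m\binom nme^{-mt}(1-e^{-t})^{n-m}\quad(t\geq0), \tag{10}
$$
where $*$ denotes convolution. The function $g_m$ is the density of $T_{n,m}$, the $m$-th largest of $n$ independent standard exponential variables. It is unimodal and at most $m$.

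Let $B\equiv\lfloor\sqrt{2L}\rfloor$. We will compare (10) with
$$
W_n\equiv\sum_{m=1}^n\int g_m\,d\sigma_m^{*k},\qquad\text{where}\quad\sigma_m\equiv\sum_{b\le B}\sigma_{m,b},\quad\sigma_{m,b}\equiv(1-e^{-H_b})^m\sum_{t\in\mathcal T_b}\delta_t .
$$

**Step 2: a deterministic estimate.** Implied constants below depend only on $k$ and $M_0$. Write $\|\nu\|$ for total variation, and let $|\nu|_{\rm loc}\equiv\sup_t\nu([t,t+1))$. By unimodality, the suprema of $g_m$ over the intervals $[j,j+1)$ sum to at most $1+3m$. Thus, for positive measures,
$$
\int g_m\,d\nu\le4m|\nu|_{\rm loc},\qquad|\nu*\nu'|_{\rm loc}\le|\nu|_{\rm loc}\|\nu'\|. \tag{11}
$$
Put $v\equiv1-e^{-M_B}$, so that $\sum_mmv^{m-1}=e^{2M_B}=O(\log^2L)$. Let $\mu_m'$ be the restriction of $\mu_m$ to $[0,(B+1)^2)$. Since $1-e^{-h}\le\min(h,1)$, both $\nu=\mu'_m$ and $\nu=\sigma_m$ satisfy
$$
|\nu|_{\rm loc}\le4v^{m-1},\qquad\|\nu\|=O(L). \tag{12}
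$$
Similarly, $\|\sigma_{m,b}\|=O(B)$ for $b\le B$.

Suppose that $\nu_m$ and $\nu'_m$ satisfy (12), and that $\|\nu_m-\nu'_m\|=O(B)$. The difference $\nu_m^{*k}-\nu_m'^{*k}$ is a sum of $k$ convolutions, each consisting of $\nu_m-\nu_m'$ and $k-1\ge1$ other factors. Apply (11), using the local bound for one of the other factors. This gives
$$
\sum_m\Big|\int g_m\,d(\nu_m^{*k}-\nu_m'^{*k})\Big|=O\Big(BL^{k-2}\sum_mmv^{m-1}\Big)=O(\eta_n),\qquad\eta_n\equiv L^{k-3/2}\log^2L. \tag{13}
$$
Replacing $\mu_m$ by $\mu'_m$ in (10) discards the event that some coordinate of the first vector has $-\log S\ge(B+1)^2$. This costs at most $nke^{-(B+1)^2}\le k/n$. The measures $\mu'_m$ and $\sigma_m$ differ at no more than $2(B+1)$ points, by at most $1$ at each. So (13) gives
$$
nq^{(F)}_{k,n}=W_n+O(\eta_n). \tag{14}
$$

**Step 3: the mean.** From now on, $\mathbb E$ and $\mathbb P$ refer to the variables $(H_b,\xi_b)$. Because of the uniform shift, $\mathbb E\sigma_{m,b}$ has the constant density $\mathbb E[(1-e^{-H_b})^m/H_b]$ on $I_b$. Let $f_m$ be the function that takes this value on $I_b$, for every $b\geq0$. Then $f_m\le2A_m$, and $f_m(t)\to A_m$ as $t\to\infty$. Rescaling the convolution integral to the unit simplex gives
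$$
f_m^{*k}(t)\le\frac{(2A_m)^kt^{k-1}}{(k-1)!},\qquad f_m^{*k}(t)\sim\frac{A_m^kt^{k-1}}{(k-1)!}\quad(t\to\infty). \tag{15}
$$

Expand $\sigma_m^{*k}$ and $(\mathbb E\sigma_m)^{*k}$ as sums over $(b_1,\dots,b_k)$. By independence, the terms with distinct indices agree in expectation. The remaining terms of $\sigma_m^{*k}$ sum to at most
$$\binom k2\Big(\sum_{b\le B}\sigma_{m,b}^{*2}\Big)*\sigma_m^{*(k-2)}.$$
The measures $\sigma_{m,b}^{*2}$ are carried by the disjoint intervals $2I_b$, so $|\sum_{b\le B}\sigma_{m,b}^{*2}|_{\rm loc}=O(v^{m-1}B)$. By (11), these terms contribute $O(\eta_n)$ after summation over $m$. The same bound holds with $\mathbb E\sigma_{m,b}$ in place of $\sigma_{m,b}$. Hence
$$
\mathbb EW_n=\sum_{m=1}^n\int g_m\,d(\mathbb E\sigma_m)^{*k}+O(\eta_n).
$$

The density of $(\mathbb E\sigma_m)^{*k}$ is at most $f_m^{*k}$, with equality on $[0,2L]$. For fixed $m$, $T_{n,m}/L\to1$ in probability. Also $T_{n,m}\le T_{n,1}$, and $(T_{n,1}/L)^{k-1}$ is uniformly integrable because $P(T_{n,1}>L+t)\le e^{-t}$. By (15), the $m$-th integral divided by $L^{k-1}/(k-1)!$ tends to $A_m^k$, and it is $O(A_m^k)$ uniformly in $m$ and $n$. Dominated convergence yields
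$$
\mathbb EW_n\sim\frac{L^{k-1}}{(k-1)!}\sum_mA_m^k. \tag{16}
$$

**Step 4: concentration.** By (13), changing one of the $B+1$ pairs $(H_b,\xi_b)$ changes $W_n$ by $O(\eta_n)$. McDiarmid's inequality [11] states that a function of $N$ independent variables, which changes by at most $\eta$ when one of them is changed, deviates from its mean by $t$ or more with probability at most $2e^{-2t^2/(N\eta^2)}$. So for each $\epsilon>0$ there is a $c_\epsilon>0$ with
$$
\mathbb P\big(|W_n-\mathbb EW_n|\ge\epsilon L^{k-1}\big)\le2\exp\big(-c_\epsilon\sqrt L/\log^4L\big).
$$
This bound is summable along $n_j=\lceil e^{\sqrt j}\rceil$. By the Borel–Cantelli lemma, (1), (14) and (16), the required convergence holds almost surely along $(n_j)$. It extends to all $n$, because $q^{(F)}_{k,n}$ is nonincreasing in $n$ and $n_{j+1}/n_j\to1$. ∎

### Proof of Theorem 1(b)

Let $\tau\equiv1/(k-1)$ and $h(y)\equiv-\log(1-e^{-y})=\sum_me^{-my}/m$. Let $Y$ have the density
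$$
\frac{h(y)\,y^{\tau-1}}{\Gamma(\tau)\zeta(1+\tau)},\qquad y>0 .
$$
Termwise integration shows that this is a probability density. For $H=h(Y)$ we have $1-e^{-H}=e^{-Y}$, and therefore
$$A_m=\frac1{\Gamma(\tau)\zeta(1+\tau)}\int_0^\infty e^{-my}y^{\tau-1}dy=a_m.$$
By Proposition 1 and (3), the limit $\kappa_k$ is attained.

A constant $H=h_0$ gives $\sum_mA_m^k=u_0^k/(h_0^k(1-u_0^k))$, where $u_0=1-e^{-h_0}$. This tends to infinity with $h_0$. Along mixtures of the two laws of $H$, the sum $\sum_mA_m^k$ varies continuously. Hence every $\rho\in[\kappa_k,\infty)$ is attained. ∎

## 5 Proof of Theorem 2

Let $y\equiv k/L^2$. Put $\Lambda\equiv C(c)\log k$ in case (a) and $\Lambda\equiv L\psi(y)$ in case (b). In case (b), for every $K$ we eventually have $\Lambda\ge L\psi(K/L)$, so (5) gives $\Lambda\gg\log L$. In both cases
$$
\Lambda\to\infty,\qquad\Lambda=o(k),\qquad\Lambda\le L\ \text{ for large }n. \tag{17}
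$$
We use the notation of Section 3.2. If $1\le\lambda\le2\Lambda$, then $k\log(1+r)=\log(n/\lambda)\sim L$. Thus
$$
r\to e^{1/c}-1\ \text{ in case (a)},\qquad r\sim L/k\to0\ \text{ in case (b)}, \tag{18}
$$
where the first limit is infinite if $c=0$. Fix $\epsilon\in(0,\frac12)$.

### The upper bound

Take $\lambda=(1+\epsilon)\Lambda$. It suffices to find $F$ with $nq^{(F)}_{k,n}\le(1+o(1))\lambda$. If $c=0$, then $(n/\lambda)^{1/k}\to\infty$ and $ke^{-\lambda'}\to0$, so Proposition 2 provides such an $F$. Otherwise take the Bernoulli distribution with $np^k=\lambda$. We show that the last sum in (7) tends to zero.

In case (a), (18) and the continuity of $\max_jj/d_j(r)$ give $\lambda'd_j(r)\ge(1+\epsilon/2)j\log k$ for all $j$, once $n$ is large. The sum is then at most $\sum_{j\ge1}(rk^{-\epsilon/2})^j$, which tends to zero.

In case (b), let $y'\equiv1/(kr\log(1+r))$, so that $y'\sim y$. For $x=j/(kr)$ we have $e^{x/y'}=(1+r)^j$. Using (4), uniformly in $j\ge1$,
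$$
\log\Big[\binom kjr^j\Big]\le kr\,x\log\frac ex\le kr\,\psi(y')(1+r)^j\le(1+o(1))\Lambda d_j(r).
$$
So for large $n$ every term of the sum is at most $e^{-\epsilon\Lambda/2}$. The terms with $j>6kr$ are also at most $(e/6)^je^{-\lambda'}$. Hence the sum is $O(Le^{-\epsilon\Lambda/2})$, which tends to zero because $\Lambda\gg\log L$.

### The lower bound

Put
$$
\lambda_*\equiv(1-\epsilon)\Lambda,\qquad p_-\equiv\frac{\lambda_*}{nk},\qquad p_+\equiv\Big(\frac{\lambda_*}n\Big)^{1/k}.
$$
For a Bernoulli$(p)$ sample, let $D$ be the number of *distinct* vectors that are weak maxima.

**Lemma 2.** *For every sequence $p=p_n\in[p_-,p_+]$, we have $ED\ge(1-o(1))\lambda_*$.*

**Proof.** By (6), a given vector with $j$ zeros is counted in $D$ with probability
$$
\Big(1-\frac{\beta_j}n\Big)^n-\Big(1-\frac{\alpha_j+\beta_j}n\Big)^n\ge\Big(1-\frac{\beta_j}n\Big)^n(1-e^{-\alpha_j}).
$$
Hence, for large $n$,
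$$
ED\ge\frac12\sum_{j:\,\beta_j\le3L}\binom kj\min(1,\alpha_j)e^{-\beta_j}. \tag{19}
$$
Note that $\lambda=np^k\le\lambda_*$. By passing to subsequences, it suffices to treat three cases.

*Case 1: $np\le1$.* Strong maxima are distinct, and a given nonzero vector is weakly dominated by a sample vector with probability at most $p$. Therefore
$$ED\ge n(1-e^{-kp})\bar p^{\,n-1}.$$
If $np\to0$, this is at least $(1-o(1))\lambda_*$, because $kp\ge\lambda_*/n$. If $np$ is bounded away from zero, it is $\gtrsim\min(n,k)\gg\Lambda$.

*Case 2: $\lambda\ge1$.* Here (18) applies. In case (a), let $j$ attain the maximum in $C(c)$, with $j=1$ if $c=0$. Then $\alpha_j\gtrsim1$ and $\beta_j\le(1-\epsilon+o(1))j\log k$. By (19), $ED\ge k^{\epsilon j-o(1)}\gg\Lambda$.

In case (b), let $x$ attain the maximum in $\psi(y)$. Differentiation gives $x/y=\log(1/x)/\log(e/x)<1$. Moreover,
$$xL\log(e/x)=\Lambda e^{x/y}\gg\log L,$$
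which forces $xL\to\infty$. Take $j=\lfloor xL\rfloor$, so that $j=o(k)$. Then $(1+r)^j\sim e^{x/y}$, and hence $\beta_j\le(1-\epsilon+o(1))\Lambda e^{x/y}$. Also $\min(1,\alpha_j)\ge r^j$. By Stirling's formula,
$$
\log\Big[\binom kjr^j\Big]\ge\log\frac{((k-j)r)^j}{j!}=j\log\frac{eL}j+o(j)=(1+o(1))\Lambda e^{x/y}.
$$
Now (19) gives $ED\ge e^{(\epsilon-o(1))\Lambda}\gg\Lambda$.

*Case 3: $np>1$ and $\lambda<1$.* By (4), $\beta_l$ increases with $l$, and $\alpha_l\le\beta_{l+1}$. We have $\beta_1=\lambda<1$, while $\beta_k\ge n(1-e^{-k/n})\gg\Lambda$. Let $j\in\{1,\dots,k-1\}$ be the last index with $\beta_j\le3$, and put $i\equiv k-j$.

If $\alpha_j>1$, then (19) gives $ED\gtrsim\binom kj\ge k\gg\Lambda$. Otherwise $\alpha_l\le3$ for all $l\le j$, and (19) gives
$$
ED\gtrsim N\equiv\sum_{l=0}^j\binom kl\alpha_l=nP\big(\mathrm{Bin}(k,p)\ge i\big).
$$
It remains to show that $N\gg\Lambda$. If $i=1$, then $N=\beta_k$, so assume that $i\ge2$. Counting the failures that precede the $i$-th success, and using (6), we get
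$$
N=np^i\sum_{l=0}^j\binom{i-1+l}l\bar p^{\,l},\qquad3<\beta_{j+1}=np^i\sum_{l=0}^j\bar p^{\,l}.
$$
Thus $N\ge3E\binom{i-1+J}J$, where $J$ takes values in $\{0,\dots,j\}$ with $P(J=l)$ proportional to $\bar p^{\,l}$. There are three possibilities.

- Suppose that $j=1$. Then $\beta_2=\lambda(1+2r)>3$ forces $\bar p>\frac12$. So $P(J=1)\ge\frac13$, and $N\ge i=k-1$.

- Suppose that $j\ge2$ and $p\ge L^{-2}$. Since $P(J\ge2)\ge\bar p^{\,2}/3$, we have $N\ge(i\bar p)^2/2$. From $np^{i+1}\le\beta_j\le3$ we get $i\log(1/p)\gtrsim L$. The function $\bar p/\log(1/p)$ increases with $p$, so it is $\gtrsim1/\log L$. Hence $N\gtrsim(L/\log L)^2$.

- Suppose that $j\ge2$ and $p<L^{-2}$. Put $R\equiv\sum_{l=0}^j\bar p^{\,l}$. Then $R\ge2$ for large $n$, and $R\gtrsim\min(j,1/p)$. Every value of $J$ has probability at most $1/R$, so $EJ\ge(R-1)/2\ge R/4$. Since $\binom{i-1+J}J\ge(i-1)J$, we get $N\gtrsim i\min(j,L^2)\ge\min(k-1,L^2)$.

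Each of these bounds gives $N\gg\Lambda$, by (17). ∎

### Proof of Theorem 2 (continuation)

Let $F=F_n$ be arbitrary. Choose $x$ such that
$$s_0\equiv P(X>x)\le p_+\le s_1\equiv P(X\ge x).$$

Suppose first that $s_0\ge p_-$. Replace every entry by the indicator that it exceeds $x$, as is done for strong maxima in [8, Proposition 1]. The result is a Bernoulli$(s_0)$ sample. Let $z$ be one of its weak maxima, and take an original vector that is mapped to $z$. That vector lies below, or equals, some weak maximum of the original sample. The image of this maximum is $\succeq z$, and so it equals $z$. Distinct vectors $z$ therefore come from distinct weak maxima. By Lemma 2,
$$nq^{(F)}_{k,n}\ge ED\ge(1-o(1))\lambda_*.$$

Suppose next that $s_0<p_-$, and consider the vector $(x,\dots,x)$. Since $ks_0/s_1\le(\lambda_*/n)^{1-1/k}\to0$, its probability is $(s_1-s_0)^k\sim s_1^k$. A sample vector strictly dominates it with probability at most $ks_0s_1^{k-1}\le\lambda_*s_1^{k-1}/n$. As $\lambda_*^2/n\to0$,
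$$
nq^{(F)}_{k,n}\ge(1-o(1))\,ns_1^k\exp\big(-\lambda_*s_1^{k-1}\big).
$$
The logarithm of $ns_1^k\exp(-\lambda_*s_1^{k-1})$ is concave in $\log s_1$. Its minimum over $s_1\in[p_+,1]$ is therefore at an endpoint. At $s_1=1$ the expression is $ne^{-\lambda_*}\ge n^\epsilon\gg\lambda_*$. At $s_1=p_+$ it is $\lambda_*\exp(-\lambda_*(\lambda_*/n)^{1-1/k})\sim\lambda_*$.

In both situations $nq^{(F)}_{k,n}\ge(1-\epsilon-o(1))\Lambda$. Since $(F_n)$ and $\epsilon$ were arbitrary, this and the upper bound give $w_{k,n}\sim\Lambda$. ∎
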